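# Instance-Optimal Sample Complexity of Concept Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract**

An expert who sketches an $\mathcal{ALC}$ concept wants to know how many examples are needed to complete *that* sketch. Existing bounds count its holes and are tight only in the worst case. We give a closed formula, read off the syntax tree, that bounds the Vapnik-Chervonenkis (VC) dimension of every sketch. The formula is exact up to absolute constants for every tree shape, provided that concept names are not repeated, the signature is large enough, and the connectives at which paths to unknown connectives diverge are themselves unknown. Unknown subconcepts and unary constructors then cost what counting predicts, but unknown connectives do not. They are paid for only where their paths diverge, at a rate set by the height of the shorter branch, the subtree's share of all branches, and the out-degree of the data. In particular, fixing a single node can reduce the sample complexity from linear to constant.

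## 1 INTRODUCTION

Learning a description logic (DL) concept from labeled examples becomes cheaper when part of the concept is known. Wu et al. [2026] formalize such knowledge as a *concept sketch*, following program sketching [Solar-Lezama et al., 2006] and its temporal counterpart [Lutz et al., 2023]. A sketch is an $\mathcal{ALC}$ concept with $h_0$ unknown subconcepts of size at most $b$, $h_1$ unknown unary constructors, and $h_2$ unknown binary connectives. Refining the guarantees for bounded fitting [ten Cate et al., 2023, Funk et al., 2025], they show that

$$O\big(\varepsilon^{-1}(h_0b\log|\Sigma|+h_1\log(2|\Sigma_R|+2)+h_2+\log\delta^{-1})\big)\tag{1}$$

examples suffice for probably approximately correct (PAC) learning, and they exhibit one family of sketches that needs this many. They note that the VC dimension of other sketches depends on their structure, but do not study how.

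The expert, however, has one particular sketch in hand. *How many examples does a given sketch need?* The number of holes can be a poor guide. Consider the *comb*

$$K_n=A_1\ ?^2\ (A_2\ ?^2\ (\cdots(A_n\ ?^2\ A_{n+1}))),$$

in which each $?^2$ is a separate choice between $\sqcap$ and $\sqcup$. It has $2^n$ inequivalent completions and VC dimension 1. Two combs joined by an unknown connective still have bounded dimension. Placing $\exists r$ in front of the pair adds no hole, yet raises the dimension to $\Theta(n)$.

Learning theory offers worst-case rules for composed classes. Taking $k$-fold unions multiplies the VC dimension by $O(k\log k)$ [Blumer et al., 1989], and the logarithm is sometimes necessary [Eisenstat and Angluin, 2007, Csikós et al., 2019], even for classes of dimension two [Eisenstat, 2009]. An existential restriction over $D$ successors is a case of multi-instance learning, where Sabato and Tishby [2012] prove a worst-case factor of $\Theta(\log D)$. In another direction, ten Cate [2026] classifies the VC dimension of propositional fragments by their connectives, leaving the syntax tree free. These results do not say which nodes of a given tree incur which factors. Our lower bound adapts the binary coding of Sabato and Tishby and, like Eisenstat and Angluin, uses a random construction for unions. Our upper bound uses heavy-path and long-path decompositions [Sleator and Tarjan, 1983, Bender and Farach-Colton, 2004]. The new step is to make the two bounds meet on every tree.

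**Contributions.** We define the *price* $\pi_D(\psi)\le h_2$ of a sketch $\psi$ on data of out-degree $D$ and prove the following.

1. **Upper bound.** For every sketch, the VC dimension obeys the bound underlying (1) with $\pi_D(\psi)$ in place of $h_2$. The saving can be a factor of $h_2$.
2. **Matching lower bound.** The new bound is attained by each individual sketch satisfying the conditions of Theorem 3.4(b), for every $D\ge2$.
3. **Consequences.** The costs of holes are not additive, and the size of the completion space does not determine the sample complexity, even modulo equivalence.

## 2 PRELIMINARIES

Let $\Sigma=(\Sigma_C,\Sigma_R)$ be a finite signature of concept and role names, with $|\Sigma|\ge2$. Concepts are built from $\top$, $\bot$ and concept names using $\neg,\sqcap,\sqcup,\exists r,\forall r$, with the usual semantics. The size $\|\cdot\|$ counts syntax-tree nodes. A *sketch* [Wu et al., 2026] may also contain holes, each occurring once:

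- **Type-0:** a leaf, to be filled by a concept of size at most $b$.
- **Type-1:** a unary node, to be filled by the identity, $\neg$, $\exists r$ or $\forall r$.
- **Type-2:** a binary node, to be filled by $\sqcap$ or $\sqcup$.

All other nodes are *fixed*. We write $\mathcal C_\psi$ for the set of completions of $\psi$, take logarithms to base 2, and put

$$B(\psi)=h_0b\log|\Sigma|+h_1\log(2|\Sigma_R|+2).$$

The Type-0 and Type-1 holes can be filled in $2^{O(B(\psi))}$ ways [Wu et al., 2026, Lemmas 3.2 and 3.3].

An *example* is a finite interpretation with a distinguished element, $(\mathcal I,a)$. For $D\in\{2,3,\dots\}\cup\{\infty\}$, let $X_D$ consist of the examples in which every element has at most $D$ successors per role. The case $D=\infty$ is the setting of Wu et al. The *trace* of a concept on $S\subseteq X_D$ is the set of examples in $S$ that it accepts. We write $\mathrm{vc}_D(\psi)$ for the largest size of a set $S\subseteq X_D$ that is *shattered*, meaning that all its subsets are traces of completions.

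**Proposition 2.1** (PAC bounds; Blumer et al., 1989, Ehrenfeucht et al., 1989, Hanneke, 2016)**.** *Consider a class of at least three classifiers with VC dimension $d$, and let $\varepsilon,\delta$ be below suitable absolute constants. The optimal sample size for $(\varepsilon,\delta)$-learning is $\Theta(\varepsilon^{-1}(d+\log\delta^{-1}))$. It is attained by a majority vote of consistent hypotheses computed on subsamples. A single consistent hypothesis requires $O(\varepsilon^{-1}(d\log\varepsilon^{-1}+\log\delta^{-1}))$ examples.*

## 3 THE PRICE OF A SKETCH

Let $T_u$ be the subtree rooted at a node $u$. Two nodes are *incomparable* if their subtrees are disjoint. A *tip* is a Type-2 hole with no other Type-2 hole below it. We use four counts:

- $h_2(u)$ is the number of Type-2 holes in $T_u$.
- $\mathrm{ht}(u)$ is the largest number of Type-2 holes on a downward path starting at $u$.
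- $c(u)$ is the number of tips in $T_u$.
- $q(u)$ is the number of quantifiers and Type-1 holes strictly above $u$.

We write $c$ and $\mathrm{ht}$ for the values at the root. A *fork* is a binary node, fixed or not, both of whose children have $h_2>0$. A subtree with $k\ge1$ tips contains exactly $k-1$ forks.

**Definition 3.1** (Price)**.** For a fork $v$, let $\ell(v)$ be the smaller of the values of $\mathrm{ht}$ at its two children, and let

$$\gamma(v)=\log\frac{2c}{c(v)}+q(v)\log D,$$

where $0\cdot\infty=0$. The *price* of $v$ is $\min\{\ell(v),\gamma(v)\}$. The price of $\psi$ is $0$ if $h_2=0$, and otherwise

$$\pi_D(\psi)=1+\sum_{v\text{ a fork}}\min\Big\{\ell(v),\ \log\frac{2c}{c(v)}+q(v)\log D\Big\}.$$

At a binary node, $h_2-\mathrm{ht}$ is the sum of the children's values plus the smaller of their heights. By induction,

$$\sum_{v\text{ a fork in }T_u}\ell(v)=h_2(u)-\mathrm{ht}(u).\tag{2}$$

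Every fork has price at least 1. Hence $c\le\pi_D(\psi)\le h_2-\mathrm{ht}+1\le h_2$ whenever $h_2>0$.

**Definition 3.2** (Read-once sketch, ample signature)**.** A sketch is *read-once* if its fixed leaves are pairwise distinct concept names. The signature is *ample* if both of the following hold:

- If $h_0>0$, then $|\Sigma_C|\ge\max\{|\Sigma_R|,(4b\|\psi\|)^2\}$.
- If $h_1>0$, then $\Sigma_R\ne\emptyset$.

Role names may repeat freely. All constants hidden in the next two theorems are absolute.

**Theorem 3.3** (Upper bound)**.** *Every sketch $\psi$ satisfies $\mathrm{vc}_D(\psi)=O(B(\psi)+\pi_D(\psi))$.*

**Theorem 3.4** (Matching lower bound)**.** *Let $\psi$ be read-once over an ample signature.*

*(a) $\mathrm{vc}_D(\psi)=\Omega(B(\psi)+c)$.*

*(b) If every fork is a hole, then $\mathrm{vc}_D(\psi)=\Theta(B(\psi)+\pi_D(\psi))$.*

*(c) If some forks are fixed, the conclusion of (b) holds for some choice of their connectives.*

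Both proofs use a normal form. A sketch is *plain* if all its holes have Type 2 and negation occurs only in literals, which we regard as leaves. After filling the Type-0 and Type-1 holes, we obtain a plain sketch by pushing negations down. Type-2 holes stay Type-2 holes, and the completions are preserved up to equivalence. The forks and their values of $h_2$, $\mathrm{ht}$ and $c$ are unchanged. The value of $q$ cannot increase, and it is unchanged if all Type-1 holes were filled by quantifiers.

Both proofs also use the fact that $\gamma$ never decreases along a downward path.

**Lemma 3.5** (Transfer)**.** *If sets of forks $F,G$ satisfy $|F\cap T_u|\le|G\cap T_u|$ for all $u$, then $\sum_{v\in F}\gamma(v)\le\sum_{v\in G}\gamma(v)$.*

*Proof.* For each $t>0$, the forks with $\gamma>t$ are exactly the forks of a union of disjoint subtrees. So $F$ contains no more of them than $G$ does. Integrate over $t$. □

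## 4 UPPER BOUND

Holes along a single path behave like one threshold parameter.

**Lemma 4.1** (Chains)**.** *The completions of a plain sketch without forks are totally ordered by subsumption. On a given finite set of examples, a trace is therefore determined by its size.*

*Proof.* Use induction on the sketch. At every binary node, one argument is a hole-free concept $E$. Quantifiers and fixed connectives are monotone, so they preserve the order. At a hole, the completions form two chains, and $E\sqcap C\sqsubseteq E\sqsubseteq E\sqcup C'$ places one entirely below the other. □

With forks present, we count traces by recording how many examples are decided at each stage of evaluation.

**Lemma 4.2** (Trace count)**.** *Let $\psi$ be plain with $c\ge1$. Obtain $\varphi$ by filling some of its holes, including all holes at forks, and let $F$ be the set of forks of $\varphi$. On $d\ge c$ examples from $X_D$, the logarithm of the number of traces of $\mathcal C_\varphi$ is*

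$$O\Big(c\log\frac{2d}{c}+\sum_{v\in F}\gamma(v)\Big),$$

*where $c$ and $\gamma$ are computed in $\psi$.*

The proof is in Appendix A. It remains to decide which holes to fill.

*Proof of Theorem 3.3.* If $h_2=0$, there are only $2^{O(B(\psi))}$ completions. So assume $h_2>0$, and first let $\psi$ be plain. Write $\pi=\pi_D(\psi)$.

At each inner node, mark one child with the largest value of $\mathrm{ht}$. Following marks partitions the tree into downward paths. Every hole lies on the path from the root or on a path $Q_v$ that starts at the unmarked child of a fork $v$. The path $Q_v$ carries exactly $\ell(v)$ holes.

Let $G$ be the set of forks with $\gamma(v)<\ell(v)$. Fill all holes at forks and all holes on the paths $Q_v$ with $v\notin G$. There are at most $c+\pi$ such holes, so this yields at most $2^{2\pi}$ sketches $\varphi$.

Fix one of them, with fork set $F$, and fix a node $u$. The holes of $\varphi$ in $T_u$ lie on the path through $u$ or on paths $Q_v$ with $v\in G\cap T_u$. Thus $\varphi$ has at most $1+|G\cap T_u|$ tips in $T_u$, and $|F\cap T_u|\le|G\cap T_u|$. Lemma 3.5 gives $\sum_F\gamma\le\sum_G\gamma\le\pi$. By Lemma 4.2, $\mathcal C_\psi$ has $2^{O(\pi+c\log(2d/c))}$ traces on $d\ge c$ examples.

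The completions of a general sketch are covered by $2^{O(B(\psi))}$ plain sketches of no larger price. If it shatters $d\ge c$ examples, then for an absolute constant $K$,

$$d\le K\big(B(\psi)+\pi_D(\psi)+c\log(2d/c)\big).$$

Since $Kc\log(2d/c)\le d/2+O(c)$ and $c\le\pi_D(\psi)$, the theorem follows. □

## 5 MATCHING LOWER BOUND

We may assume that $D$ is finite, because $X_D\subseteq X_\infty$ and $\pi_D=\pi_\infty$ once $D\ge2^{h_2}$. Until Section 5.4, $\psi$ is plain and read-once, with $h_2>0$.

A *labeling* assigns $\sqcap$ or $\sqcup$ to every fork, overriding any fixed connective there. Let $V$ be the largest value of $\mathrm{vc}_D$ among the labeled versions of $\psi$. We show that $\pi_D(\psi)=O(V)$. Forks and the quantities $h_2,c,q,\gamma$ always refer to the original $\psi$.

### 5.1 TESTS

All our examples share one frame: a tree of depth $\|\psi\|$ in which each inner element has $D$ separate successors for each role. The distinguished element is its root, and only the concept names vary.

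A *test at $u$* is a Boolean function of the filling of the holes in $T_u$ that arises as follows. Fix an interpretation of the concept names and a frame element of depth $q(u)$, and take the truth value there of the completed subconcept at $u$. Tests at the root correspond to examples.

**Lemma 5.1** (Tests)**.** *The following hold in any plain read-once sketch.*

1. *At a binary node, any tests at the two children can be supplied simultaneously.*
2. *At $\exists r$ (respectively $\forall r$), the disjunction (conjunction) of between 1 and $D$ tests at the child is a test.*
3. *The constants 0 and 1 are tests at every node.*
4. *A test at a node lifts to a test at its parent, unless the parent is a hole.*
5. *Let $v_1,\dots,v_n$ be pairwise incomparable, with no holes above them, and let the lowest common ancestor of any two be $\sqcup$. If $f_i$ is a test at $v_i$, then $\bigvee_i f_i$ is a test at the root.*

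*Proof.* For (1), the children use disjoint concept names. For (2), distinct successors root disjoint isomorphic parts of the frame, and a test may be repeated. Item (3) follows by induction from the literals. For (4), use (2), or give the sibling the neutral constant of the connective. For (5), combine (1) and (4) from the bottom up. □

Sets of tests that are separately shattered and depend on disjoint sets of holes are jointly shattered. For instance, fill all holes except the tips, and supply 0 and 1 to the children of one tip. The resulting test reveals the connective at that tip and lifts to the root. Therefore

$$\mathrm{vc}_D(\psi)\ge c\quad\text{and}\quad V\ge c.\tag{3}$$

**Lemma 5.2** (Ladders)**.** *If all forks in $T_u$ are labeled $\sqcap$, there are $L\ge2^{h_2(u)/2}$ fillings $\theta_1,\dots,\theta_L$ of the remaining holes of $T_u$ and tests $f_1,\dots,f_L$ at $u$ such that $f_i(\theta_i)=1$ and $f_i(\theta_j)=0$ for $j<i$.*

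*Proof.* We order all fillings, by induction. A hole-free subtree has one filling and the test 1. At a quantifier or a fixed non-fork connective, lift the tests. At a fork, order pairs of fillings lexicographically and take conjunctions of the corresponding tests.

At a remaining hole, one child is hole-free. Let $(\theta_i,f_i)_i$ be the ladder of the other child. List all $(\sqcap,\theta_i)$ first, then all $(\sqcup,\theta_i)$. For $(\sqcap,\theta_i)$, supply the tests 1 and $f_i$. For $(\sqcup,\theta_i)$, supply 0 and $f_i$. Each resulting test is 1 at its own filling and 0 at all earlier ones.

Finally, tips are not forks and outnumber the forks. So at least $h_2(u)/2$ holes remain after labeling. □

### 5.2 COUPLES

A *couple* is a triple $(v,u,u')$ in which $v$ is a fork, called the *pivot*, $u$ is a child of $v$, and $u'$ is a node with $h_2(u')>0$ in the subtree of the other child. Its *strength* is $t=\min\{h_2(u),h_2(u')\}$ and its *value* is $\min\{t,\gamma(v)\}$.

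A *packing* is a set of couples whose *arms* $T_u,T_{u'}$ are all pairwise disjoint. Disjointness implies that no pivot lies in an arm and that the pivots are distinct. In particular, a packing has fewer than $c$ couples.

**Lemma 5.3** (Packing)**.** *Some packing has total value at least $(\pi_D(\psi)-1)/9$.*

The proof is purely combinatorial and is in Appendix B.

Couples are useful because two ladders, run in opposite directions, yield equality tests. Fix a packing and a labeling, and fill arbitrarily all remaining holes outside the arms. Suppose that the pivot of a couple and all forks in its arms are labeled $\sqcap$. Let $(\theta_i,f_i)$ and $(\theta'_i,f'_i)$ be the ladders of the arms. Given an integer $L\le2^{t/2}$, allow only the fillings $(\theta_a,\theta'_{L+1-a})$ with $a\in\{1,\dots,L\}$. On these fillings,

$$f_i\wedge f'_{L+1-i}=[a=i],\tag{4}$$

since the first test vanishes for $a<i$ and the second for $a>i$. By Lemma 5.1, this is a test at the pivot. We call $a$ the *selector* of the couple. Dually, labeling these forks $\sqcup$ gives a selector with tests $[a\ne i]$, as one sees by applying the construction to the negated sketch.

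### 5.3 READING THE SELECTORS

The two terms of $\gamma$ correspond to two ways of reading selectors. The first uses the quantifiers above the pivot. Sums in this subsection range over the couples of a packing.

**Lemma 5.4** (Reading through quantifiers)**.** *Every packing satisfies $\sum\min\{t,q(v)\log D\}\le2(V+c)$.*

*Proof.* For each couple, put $s=\lfloor\frac12\min\{t,q(v)\log D\}\rfloor$. At least $q(v)/2$ of the quantifiers above $v$ are of the same kind.

If they are existential, use a selector with $L=2^s$ and tests (4). By Lemma 5.1(2) and (4), every nonempty disjunction of at most $D^{q(v)/2}$ of these tests is a test at the root. As $2^s\le D^{q(v)/2}$, each of the $s$ binary digits of $a-1$ is a test at the root. These $s$ tests are shattered. If the quantifiers are universal, use the dual selector and conjunctions.

Different couples prescribe labels at different forks, so one labeling serves them all. Hence $V\ge\sum s$, and rounding loses less than 1 per couple. □

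The second way needs no quantifiers. It lets many couples share the same examples, using the following table, whose existence is proved in Appendix C.

**Lemma 5.5** (Covering table)**.** *Let $s\ge4$ and $z=2^s$. There is a table $g$ with $2z^2$ rows, $z^2$ columns and entries in $\{0,1\}^s$ such that, for all $y_1,\dots,y_{z^2}\in\{0,1\}^s$, some injection $\iota$ from columns to rows satisfies $g(\iota(j),j)=y_j$ for every $j$.*

**Lemma 5.6** (Reading through disjunctions)**.** *Every packing satisfies $\sum\min\{t,\log(c/c(v))\}\le10(V+3c)$.*

*Proof.* Label a fork $\sqcup$ if the subtrees of both its children contain pivots, and $\sqcap$ otherwise. Arms contain no pivots, and each pivot has an arm rooted at one of its children. So all pivots and all forks in arms get $\sqcap$. The lowest common ancestor of two incomparable pivots gets $\sqcup$.

*Teams.* Give each couple the *rank* $\lfloor\frac15\min\{t,\log(c/c(v))\}\rfloor$. Fix $s\ge4$ and let $z=2^s$. A couple of rank $s$ has a selector with $z^2+1\le2^{t/2}$ values, and its pivot satisfies $c(v)\le c/z^4$.

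Call the maximal subtrees with at most $c/z^4$ tips *blocks*. Every pivot of rank $s$ lies in a block, and each block holds at most $c/z^4$ pivots. Repeatedly remove a *team* of $2z^2$ couples of rank $s$ with pivots in distinct blocks. When this is no longer possible, fewer than $2z^2$ blocks are occupied, so at most $2c/z^2$ couples of rank $s$ remain.

*Shattering.* Let $a_1,\dots,a_{2z^2}$ be the selectors of a team. For each column $j$ of the table $g$ and each $p\le s$, Lemma 5.1(5) provides the root test

$$\tau_{j,p}=\bigvee_{k\,:\,g(k,j)_p=1}[a_k=j].$$

Given $y_1,\dots,y_{z^2}$, take $\iota$ from Lemma 5.5. Set $a_{\iota(j)}=j$ for each $j$, and give all other selectors of the team the spare value $z^2+1$. Then $\tau_{j,p}=(y_j)_p$ for all $j,p$. The team thus shatters $sz^2$ tests, which is $s/2$ per couple.

*Summation.* Distinct teams use disjoint holes, so their contributions add. Compared with $\frac1{10}\sum\min\{t,\log(c/c(v))\}$, we lose at most $c/2$ to rounding and at most $3c/2$ to ranks below 4. Leftover couples lose at most $\sum_{s\ge4}(s/2)\,2c/4^s\le c$. □

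### 5.4 PROOF OF THEOREM 3.4

The value of a couple is at most $1+\min\{t,\log(c/c(v))\}+\min\{t,q(v)\log D\}$. Lemmas 5.3, 5.4 and 5.6, together with (3), therefore give

$$\pi_D(\psi)=O(V)\tag{5}$$

for plain read-once sketches. Now let $\psi$ be any read-once sketch over an ample signature. It suffices to bound the contribution of each hole type separately, since the largest of three terms is at least their average.

*Type-2 holes.* Fill the Type-0 holes with distinct unused names and the Type-1 holes with $\exists r$. The resulting plain sketch is read-once and has the same price. By (3), $\mathrm{vc}_D(\psi)\ge c$. By (5), some choice of connectives at the forks gives dimension $\Omega(\pi_D(\psi))$. If every fork is a hole, making this choice only restricts $\mathcal C_\psi$.

*Type-0 holes.* Fill all other holes arbitrarily. Replace each Type-0 hole by a conjunction of $\lceil b/2\rceil$ leaves, which has size at most $b$. Let each new leaf range over its own pool of $\lfloor\sqrt{|\Sigma_C|}\rfloor\ge4$ unused names. Ampleness provides enough names for disjoint pools.

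Every Boolean function of the chosen name is a test at such a leaf, and tests lift as in Lemma 5.1. Reading the binary digits of each choice shatters $\Omega(h_0b\log|\Sigma_C|)=\Omega(h_0b\log|\Sigma|)$ examples.

*Type-1 holes.* Fill the Type-0 holes with distinct unused names and the Type-2 holes arbitrarily. Allow only quantifiers in the Type-1 holes. Negations can be pushed through such holes. A test lifts through one, however it is filled, if it is supplied at all successors.

If $|\Sigma_R|\ge2$, supplying a constant $y_r$ at all $r$-successors yields an arbitrary function $r\mapsto y_r$ of the chosen role. If $\Sigma_R=\{r\}$, supplying 0 at one successor and 1 at the others distinguishes $\exists r$ from $\forall r$. Each hole thus contributes $\max\{1,\lfloor\log|\Sigma_R|\rfloor\}=\Omega(\log(2|\Sigma_R|+2))$ shattered examples.

These bounds give (a) and, with Theorem 3.3, also (b) and (c). □

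## 6 CONSEQUENCES

Proposition 2.1 turns the two theorems into an answer to our question.

**Corollary 6.1** (Sample complexity)**.** *Let $\psi$ satisfy the hypotheses of Theorem 3.4(b) and have at least three completions that differ on $X_D$. For small $\varepsilon,\delta$, the optimal sample size for $(\varepsilon,\delta)$-learning $\mathcal C_\psi$ over $X_D$ is*

$$\Theta\big(\varepsilon^{-1}(h_0b\log|\Sigma|+h_1\log(2|\Sigma_R|+2)+\pi_D(\psi)+\log\delta^{-1})\big).$$

*The upper bound holds for every sketch and is achieved by a majority vote over runs of any sketch fitting solver. A single run needs at most an extra factor of $O(\log\varepsilon^{-1})$.*

Table 1 evaluates the formula on combs over disjoint names. In the right-nested row, $c(v)$ takes the values $2,\dots,k$, and $\sum_{i\le k}\log(2k/i)=O(k)$. In the balanced row, for each $1\le i\le\log k$ there are $k/2^i$ forks of price $\min\{n+i-1,\log k+1-i\}$.

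Table 1: VC dimensions of sketches built from combs. All joining connectives are holes, and $k\ge2$ is a power of two.

| Sketch | Type-2 holes | $\mathrm{vc}_D$ |
|---|---|---|
| $K_n$ | $n$ | $1$ |
| $K_n\ ?^2\ K_n$ | $2n+1$ | $\Theta(1)$ |
| $\exists r.(K_n\ ?^2\ K_n)$ | $2n+1$ | $\Theta(\min\{n,\log D\})$ |
| $k$ copies of $K_n$, right-nested | $kn+k-1$ | $\Theta(k)$ |
| $k$ copies of $K_n$, balanced | $kn+k-1$ | $\Theta(k\min\{n,\log k\})$ |

The savings do not come from redundant completions. In each row, two different fillings are separated by supplying 0 and 1 at a topmost hole where they differ, and lifting. So all $2^{h_2}$ completions are inequivalent.

Nor can each hole be assigned a cost that depends only on its type. With one role name and $D=\infty$, the sketch $?^1(K_n\ ?^2\ K_n)$ has dimension $\Theta(n)$. Fixing its Type-1 hole to the identity leaves dimension $\Theta(1)$.

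The formula simplifies at two extremes.

**Corollary 6.2** (Two regimes)**.** *Let $\psi$ be read-once with $h_0=h_1=0<h_2$, and let every fork be a hole.*

1. *If every fork lies below a quantifier, then $\mathrm{vc}_\infty(\psi)=\Theta(1+h_2-\mathrm{ht})$.*
2. *If $\psi$ is quantifier-free and $\ell(v)\ge\log(2c)$ at every fork, then $\mathrm{vc}_D(\psi)=\Theta(c+\log E)$, where $E$ is the number of orders in which the forks can be evaluated from the bottom up.*

*Proof.* The first claim follows from (2). For the second, the hook formula for trees gives $E=(c-1)!/\prod_v(c(v)-1)$ [Knuth, 1998, Section 5.1.4]. So $\log E$ and $\sum_v\log(2c/c(v))$ differ by $O(c)$. Now use $\pi_D(\psi)\ge c$. □

*Remark 6.3.* Neither structural hypothesis of Theorem 3.4(b) can be dropped.

If names may repeat, then $C\sqcap(A\ ?^2\ A')$ with fresh $A,A'$ has $\mathrm{vc}_\infty>0$ exactly when $C$ is satisfiable. Since $\mathcal{ALC}$ satisfiability is PSPACE-complete [Schmidt-Schauß and Smolka, 1991], no polynomial-time formula approximates the dimension of all sketches within a constant factor unless P = PSPACE.

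If forks may be fixed, consider a balanced conjunction of $k$ combs. Each point of a shattered set must be the only point of that set rejected by some completion of some comb. By Lemma 4.1, one comb can do this for only one point. The dimension is thus at most $k$, although the price can be $\Theta(k\log k)$.

## 7 CONCLUSION AND FUTURE WORK

We have bounded the sample complexity of every concept sketch by an explicit function of its syntax tree and the out-degree of the data, and shown that the bound is attained on every tree shape. Unknown connectives along one path act as a single threshold. They become expensive only when two such paths meet and the surrounding sketch can read the pair, either through quantifiers or in combination with other branches.

One case is not determined up to constants: a read-once sketch with prescribed connectives at its forks. Over an ample signature, its dimension lies between $\Omega(B(\psi)+c)$ and $O(B(\psi)+\pi_D(\psi))$, and both ends occur. An exact formula would have to track how $\sqcap$, $\sqcup$, $\exists$ and $\forall$ alternate. It is also open for which sketches a learner that must return a completion attains the optimal dependence on $\varepsilon$.

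## A PROOF OF LEMMA 4.2

Every fork of $\varphi$ is a fork of $\psi$, so its connective is fixed in $\varphi$. We may assume that $\gamma$ is finite on $F$. For $D=\infty$ this means $q=0$ on $F$, and we read $D^0$ as 1.

*Runs.* At each $v\in F$, call a child with the larger value of $c(\cdot)$ in $\psi$ *major* and the other *minor*, breaking ties arbitrarily. A subtree that meets $F$ has a unique topmost member of $F$. Link $v$ to the topmost member of $F$ in its major child's subtree, provided this member exists and has the same value of $q$.

The links partition $F$ into *runs* $R=(v_1,\dots,v_m)$. Put $m_R=m$, $q_R=q(v_1)$ and $d_R=dD^{q_R}$.

For a node $u$, let $W(u)$ be the largest number of traces *of one prescribed size* that the subsketch of $\varphi$ at $u$ has on a finite set of at most $dD^{q(u)}$ examples from $X_D$. We claim that

$$W(u)\le\prod_{R\subseteq T_u}\binom{d_R+3m_R}{3m_R}\tag{6}$$

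whenever $T_u$ does not meet $F$ or its topmost member of $F$ begins a run. We use induction. In the first case, Lemma 4.1 gives $W(u)=1$. In the second, let the run be $R=(v_1,\dots,v_m)$, and fix the example set $S$.

*Reaching the run.* Let $S'$ be the set of pointed interpretations reached from $S$ along the roles quantified on the way from $u$ to $v_1$. Then $|S'|\le d_R$. Given the trace of $v_1$ on $S'$, replace $T_{v_1}$ by a fresh concept name interpreted by that trace. What remains of $T_u$ has no forks, so by Lemma 4.1 it has at most one trace of the prescribed size on $S$. It therefore suffices to count all traces of $v_1$ on $S'$.

*Evaluating the run.* Let $u_i$ be the minor child of $v_i$ for $i\le m$, and let $u_{m+1}$ be the major child of $v_m$. The induction hypothesis applies to all of them.

For $i<m$, let $H_i[\cdot]$ be the possibly empty context between $v_i$ and $v_{i+1}$. Its slot is not under a quantifier or a negation, and $H_i[\bot]$ and $H_i[\top]$ have no forks. Under a given completion, send each example of $S'$ down the run as follows:

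- At $v_i$, it exits if $u_i$ takes the deciding value, which is 1 for $\sqcup$ and 0 for $\sqcap$.
- At $H_i$, it exits with value 1 if $H_i[\bot]$ holds, and with value 0 if $H_i[\top]$ fails. Otherwise $H_i$ passes on the value of $v_{i+1}$.
- After $v_m$, it exits with value 1 if $u_{m+1}$ holds. All examples left over have value 0.

The exiting sets determine the trace of $v_1$. Their $3m-1$ sizes sum to at most $d_R$, so there are at most $\binom{d_R+3m}{3m}$ size vectors.

Fix one vector and choose the exiting sets from the top down. At each stage, the set of arriving examples is already known. There are at most $W(u_i)$ choices at $v_i$, at most one for each exit of $H_i$ by Lemma 4.1, and at most $W(u_{m+1})$ at the end. This proves (6).

*Estimating the product.* The total number of traces is at most $(d+1)W(\text{root})$. Since $m_R\le c\le d_R$, each factor in (6) is at most $(4d_R/m_R)^{3m_R}$.

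Put $w_R=c(v_1)/(cD^{q_R})$. Then $w_RD^{q_R}\le1$, so

$$\frac{4d_R}{m_R}\le\frac{4d}{c}\cdot w_R^{-3}\cdot\frac{c\,w_R^2}{m_R}.$$

Using $\log(1/w_R)\le\gamma(v)$ for $v\in R$ and $\log x\le x$, we obtain

$$m_R\log\frac{4d_R}{m_R}\le m_R\log\frac{4d}{c}+3\sum_{v\in R}\gamma(v)+c\,w_R^2.\tag{7}$$

To sum the last term, group the runs by the pair $(j,q_R)$, where $j$ counts the steps to minor children on the path from the root to $v_1$. The first forks of distinct runs in one group are incomparable. Otherwise the path between them would contain no quantifier and no step to a minor child, and they would lie in the same run.

Within a group, the values $c(v_1)$ thus sum to at most $c$, and each is at most $c2^{-j}$. Consequently,

$$\sum_Rw_R^2\le\sum_{j,q\ge0}2^{-j}4^{-q}<3.$$

Summing (7), with $\sum_Rm_R<c$ and $\log(d+1)\le c\log(2d/c)$, proves the lemma. □

## B PROOF OF LEMMA 5.3

Let $M$ be the largest total value of a packing. We show that the prices of all forks sum to at most $9M$.

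*Pairing along a path.* Let $v_1,\dots,v_m$ be forks, listed from the top, on a downward path that continues past $v_m$. Let $u_i$ be the child of $v_i$ off the path, and put $\alpha_i=\min\{h_2(u_i),\gamma(v_i)\}$. The price of $v_i$ is at most $\alpha_i$.

For $i<j$, the triple $(v_i,u_i,u_j)$ is a couple of value at least $\min\{\alpha_i,\alpha_j\}$. Sort the $\alpha_i$ in decreasing order and pair consecutive entries. This gives a packing with arms among the $T_{u_i}$ and value at least

$$\tfrac12\Big(\sum_i\alpha_i-\max_i\alpha_i\Big).\tag{8}$$

Call a fork $v$ *rich* if both its children have $h_2\ge\gamma(v)$. Let $U$ be the set of nodes whose subtree contains a rich fork. Let $F_k$ be the set of forks in $U$ with exactly $k$ children in $U$. If $U$ is nonempty, it is a tree with leaf set $F_0$ and set of branching nodes $F_2$.

*Forks in $F_0$.* These are rich and pairwise incomparable. Coupling the two children of each gives a packing, so $\sum_{F_0}\gamma\le M$.

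*Forks in $F_2$.* Every subtree contains at least as many members of $F_0$ as of $F_2$. By Lemma 3.5, $\sum_{F_2}\gamma\le M$.

*Forks in $F_1$.* The nodes with exactly one child in $U$ form maximal downward paths. Each path ends directly above its own node $w\in F_0\cup F_2$, and on it $\max_i\alpha_i\le\gamma(w)$. The subtrees hanging off these paths are pairwise disjoint, so the packings (8) combine into one. The prices in $F_1$ therefore sum to at most $2M+\sum_{F_0\cup F_2}\gamma\le4M$.

*Forks outside $U$.* Let $T_x$ be a maximal subtree outside $U$. Follow a path from $x$ to a leaf, always moving to a child with the largest $h_2$. The forks $v_i$ on this path are not rich, so $\alpha_i=h_2(u_i)$. Every hole of $T_x$ off the path lies in some $T_{u_i}$. By (2), the prices in $T_x$ sum to at most

$$h_2(x)-\mathrm{ht}(x)\le\sum_i\alpha_i.$$

Coupling the two children of $v_i$ gives value $\alpha_i$. So $T_x$ contains a packing of value $\max_i\alpha_i$, as well as the packing (8). The better of the two has value at least $\frac13\sum_i\alpha_i$. The subtrees $T_x$ are disjoint, so the prices outside $U$ sum to at most $3M$.

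The four bounds add up to $9M$. □

## C PROOF OF LEMMA 5.5

Choose the entries of $g$ independently and uniformly. Suppose that the injection fails to exist for some $y$. By Hall's theorem, there are a set $J$ of $i\ge1$ columns and a set of $i-1$ rows such that no other row agrees with $y$ in any column of $J$.

There are at most $(z^2\cdot z\cdot2z^2)^i$ choices of $J$, of $y$ restricted to $J$, and of the row set. At least $z^2$ other rows remain, so each choice has the stated property with probability at most $(1-1/z)^{iz^2}\le e^{-iz}$.

For $z\ge16$ we have $2z^5e^{-z}<1/4$. The failure probability is therefore at most $\sum_{i\ge1}(2z^5e^{-z})^i<1/3$, and a suitable table exists. □
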